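# ASYNCHRONOUS SUBGRADIENT OPTIMIZATION IN NOISY NETWORKS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip subgradient optimization is known to converge almost surely when the node functions are convex and the variances of the communication noise are summable. We determine how far convexity can be relaxed for the same algorithm. The node functions are Lipschitz on $\mathbb R^d$, and their sum $f$ satisfies a mild growth condition. The noise is an isotropic i.i.d. sequence with a regular density and three moments, scaled by $\sigma_k$, where $k\sigma_k^2$ decreases slowly to zero. Suppose that the density is positive and $\sigma_k^2\propto 1/(k\log^p k)$ with $p>0$. Then the nodes approach the set of global minimizers almost surely for every quasiconvex $f$ if and only if $p\le1$. They do so for every $f$ without spurious valleys if and only if $p\le 1/(2d-1)$. If $f$ has a spurious valley, no admissible noise level gives almost sure convergence to that set.

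***Index Terms*—** gossip, distributed optimization, subgradient, communication noise, nonconvex optimization

## 1. INTRODUCTION

A large network often has no center that can collect its data, so computation must proceed by exchanges between neighbors. Gossip algorithms [2] use one random pair of nodes at a time. Combined with local subgradient steps, they give an asynchronous method for minimizing a sum of privately known functions [3]. Soh, Quek and Tay [1] studied this method over noisy links. Their main theorem states that all nodes converge almost surely to a common minimizer if every node function is convex and the noise variances are summable.

For convex problems, persistent noise can be handled by damping the averaging step [4, 5]. For nonconvex problems, decentralized subgradient methods reach critical points of path-differentiable functions [6]. Almost sure global convergence is known for stochastic mirror descent under variational coherence, which excludes nonoptimal critical points [7].

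Annealing noise gives convergence in probability to global minimizers of smooth functions, in both centralized [8] and distributed [9] algorithms. However, logarithmic cooling does not give almost sure convergence, even for the limiting diffusion [10, 11]. Faster cooling is needed for that, and Hajek's barrier criterion [12] says nothing about how fast one may cool when all barriers have height zero.

In this paper, we study almost sure global convergence of the algorithm of [1] for Lipschitz functions. Under the assumptions of Section 2, our contributions are the following.

(a) We replace convexity of every node function by the absence of spurious valleys in their sum. The sum may be nonsmooth and may have plateaus and other nonoptimal critical points. The noise variances in this result are not summable, and must lie in a range that we specify.

(b) For noise with a positive density, we show that this class of objectives is the largest possible, and we find its critical noise exponent $1/(2d-1)$, including the endpoint. For quasiconvex objectives, and in the scalar setting of [1], we obtain a necessary and sufficient condition on the noise level.

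To our knowledge, the convergence theorem in (a) and the exponent in (b) are new even for the centralized diffusion. Our noise model is narrower than that of [1], which allows degenerate and rapidly vanishing noise. Some restriction is unavoidable, since a noiseless method can stop on a plateau. We also assume growth at infinity, and our general conclusion is convergence to the solution set. This is convergence to a point when the minimizer is unique.

Several ingredients come from earlier work. The upper bound on the noise is of the type found by Chan and Williams [13]. The growth condition and the use of unnormalized Gibbs weights follow Fournier and Tardif [11]. Comparing an algorithm with an annealing diffusion is the approach of [8], and total variation bounds for Euler schemes with measurable drift appear in [14]. We also use Bernoulli part extraction [15], a truncation estimate in the style of [16], and a construction of Whitney [17].

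Section 2 describes the model. Section 3 states the results and proves convergence. Section 4 gives the examples that establish sharpness, and Section 5 concludes.

## 2. SYSTEM MODEL AND NOTATION

There are $n\ge2$ nodes on a connected undirected graph, and node $i$ knows $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\sum_i f_i$. Write $f^*=\min f$ and $X^*=\operatorname{Argmin}f$.

Each node contacts a uniformly chosen neighbor at Poisson rate 1. The communicating pairs $e(1),e(2),\dots$ are therefore i.i.d. Let $\gamma_i=\mathbb P(i\in e(k))>0$, and let $\Gamma_i(k)$ count the updates of node $i$ through step $k$. Starting from deterministic values, each $i\in e(k)$ computes

$$\chi_i(k)=\frac12\sum_{i'\in e(k)}x_{i'}(k-1)+\sigma_km_i(k),\qquad 
x_i(k)=\chi_i(k)-\frac{g_i(\chi_i(k))+\epsilon_i(k)}{\Gamma_i(k)}. \tag{1}$$

The other nodes keep their values. Here $g_i$ is the subgradient oracle, $\epsilon_i(k)$ is its error, and $\sigma_km_i(k)$ is the communication noise. In vector form,

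$$\mathbf x(k)=\mathbf W(k)\mathbf x(k-1)+\mathbf p(k)+\mathbf B(k)\mathbf m(k). \tag{2}$$

The matrix $\mathbf W(k)$ averages the pair, $\mathbf p(k)$ contains the two gradient steps, and $\mathbf B(k)$ is $\sigma_k$ times the diagonal indicator of the pair. The noise condition of [1] then reads $\sum_k\sigma_k^2<\infty$.

Let $y(k)=n^{-1}\sum_i x_i(k)$ and $D(k)=\|\mathbf x(k)-y(k)\mathbf 1\|$. Let $F_k$ be the history through step $k$; the pair $e(k)$ is independent of $F_{k-1}$. The positive constants $c,C$ may change from line to line.

We say that $f$ has a *spurious valley* if some connected component of some sublevel set $\{f\le\ell\}$ contains no global minimizer. The term is adapted from [18], where path components are used. Quasiconvex functions, whose sublevel sets are convex, have no spurious valleys.

### 2.1. Assumptions

The following assumptions hold throughout.

**Assumption 1** *Each $f_i$ is Lipschitz. Each $g_i$ is bounded, Borel, and equal to $\nabla f_i$ almost everywhere. For some $a>0$, $\int e^{-af(x)}dx<\infty$.*

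Let $L>0$ be a Lipschitz constant of $f$. Integrability and the Lipschitz property imply $f(x)\to\infty$ as $|x|\to\infty$, so the sublevel sets are compact. For convex $f$, integrability holds whenever $X^*$ is nonempty and bounded.

**Assumption 2** *Conditionally on $F_{k-1}$, $e(k)$ and $\mathbf m(k)$, each $\epsilon_i(k)$ has mean zero and second moment at most $\nu^2$.*

**Assumption 3** *The vectors $m_i(k)$ are i.i.d., and $\mathbf m(k)$ is independent of $(F_{k-1},e(k))$. They have mean zero, identity covariance, a finite third moment, and a density $\pi$ satisfying $\int|\pi(x+z)-\pi(x)|\,dx\le C|z|$ for all $z$.*

Independent Gaussian, Laplace or uniform coordinates satisfy this assumption after normalization.

**Assumption 4** *The positive sequence $T_k=k\sigma_k^2/n$ is nonincreasing, $T_k\to0$, and $T_{2k}/T_k\to1$.*

In particular, $T_k=k^{-o(1)}$. Both summable and nonsummable variances are allowed.

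## 3. CONVERGENCE RESULTS

We begin with consensus, which needs no further condition.

**Theorem 1** *Under Assumptions 1–4, $D(k)\to0$ with probability 1.*

Let $\mathcal S$ be the event that $\operatorname{dist}(x_i(k),X^*)\to0$ for every node $i$. The next theorem is our main result.

**Theorem 2** *Suppose that Assumptions 1–4 hold and*

$$T_k\log\log k\to0. \tag{3}$$

*Then $\mathbb P(\mathcal S)=1$ in each of the following cases.*

*(a) The sum $f$ is convex. If also $\sum_k\sigma_k^2<\infty$, all nodes converge almost surely to the same point of $X^*$.*

*(b) $\sum_k\sigma_k^2=\infty$, and either $f$ is quasiconvex, or $d=1$ and $f$ has no spurious valley. In the quasiconvex case, the set of limit points is almost surely all of $X^*$.*

*(c) $d\ge2$, $f$ has no spurious valley, and*

$$\limsup_{k\to\infty}\,T_k^{\,2d-1}\log k>0. \tag{4}$$

Part (b) shows why convergence to the solution set cannot in general be replaced by convergence to a point. We next give the converse results.

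**Theorem 3** *Suppose that Assumptions 1–4 hold. In (b)–(d), suppose also that $\pi>0$ everywhere.*

*(a) If (3) fails, then $\mathbb P(\mathcal S)=0$.*

*(b) If $f$ has a spurious valley, then $\mathbb P(\mathcal S)<1$.*

*(c) In every dimension there is a quasiconvex $f$ with a unique minimizer such that $\mathbb P(\mathcal S)<1$ whenever $\sum_k\sigma_k^2<\infty$.*

*(d) For every $d\ge2$ and $\theta<2d-1$, there is an $f$ with connected sublevel sets and a unique minimizer such that $\mathbb P(\mathcal S)<1$ whenever $\sum_kT_k^\theta/k<\infty$.*

Together, the two theorems give exact thresholds.

**Corollary 1** *Suppose that Assumptions 1–4 hold and $\pi>0$.*

*(a) $\mathbb P(\mathcal S)=1$ for every quasiconvex $f$ if and only if (3) holds and $\sum_k\sigma_k^2=\infty$. When $d=1$, the same criterion applies to the class without spurious valleys.*

*(b) Let $\sigma_k^2=A/(k\log^p(k+1))$ with $A,p>0$. Then $\mathbb P(\mathcal S)=1$ for every $f$ without spurious valleys if and only if $p\le1/(2d-1)$.*

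For necessity in (b) when $d\ge2$, apply Theorem 3(d) with $1/p<\theta<2d-1$. The other assertions follow directly.

### 3.1. Proof of Theorem 1

The matrices $\mathbf W(k)$ are orthogonal projections. By connectivity, there is $\lambda\in(0,1)$ such that $\mathbb E\|\mathbf W(k)\mathbf z\|^2\le\lambda^2\|\mathbf z\|^2$ whenever $\sum_i z_i=0$. Hence also $\mathbb E\|\mathbf W(k)\mathbf z\|^3\le\lambda^2\|\mathbf z\|^3$.

The event $\Gamma_i(k)<\gamma_ik/2$ has exponentially small probability, so $\|\mathbf p(k)\|_{L^2}\le C/k$. Use (2) to split the disagreement vector into two parts. The first is driven by the initial value and $\mathbf p$, and the second by $\mathbf B\mathbf m$. By Minkowski's inequality, the first is $O(k^{-1})$ in $L^2$ and the second is $O(k^{-1/2})$ in $L^3$. Both tend to zero almost surely by the Borel–Cantelli lemma. ∎

### 3.2. Reduction to a diffusion

Put $h_k=1/(nk)$ and $\tau_k=\sum_{l\le k}h_l$, so that $\tau_k\sim(\log k)/n$. Set $T(t)=T_k$ on $(\tau_{k-1},\tau_k]$, and let $\beta=1/T$. Consider

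$$dX_t=b(X_t)\,dt+\sqrt{2T(t)}\,dW_t,\qquad b=-\nabla f, \tag{5}$$

where $W$ is Brownian motion and $b=0$ where $f$ is not differentiable. Since $|b|\le L$, this equation has a unique weak solution, which is strong Markov. Write $P_{s,x}$ for its law when $X_s=x$. We use two standard facts.

**(G)** By Girsanov's theorem, the law on $[s,t]$ is equivalent to that of the process without drift. Both likelihood ratios have second moment at most $\exp(\frac{L^2}{2}\int_s^t\beta)$.

For $t>s$, Cauchy–Schwarz therefore gives $|E_{s,x}\psi(X_t)|^2\le C\int\psi^2\phi$, where $\phi$ is a Gaussian density. Thus $X_t$ has a density $p_t$, and $\int p_t^2e^{\beta'f}<\infty$ for every $\beta'>0$, locally uniformly in $x$.

**(S)** While $T$ is constant, $q=e^{-\beta(f-\ell)}$ is invariant for any constant $\ell$. The semigroup is symmetric in $L^2(q\,dx)$, with Dirichlet form
$$\mathcal E(u,v)=T\int\nabla u\cdot\nabla v\,q\,dx$$
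on $H^1(q\,dx)$. Killing on exit from an open set $U$ gives the same form on $H_0^1(U,q\,dx)$; see [19].

The network average satisfies $y(l)-y(l-1)=\xi_l+h_lb_l$, where

$$\xi_l=\frac{\sigma_l}{n}\sum_{i\in e(l)}m_i(l),\qquad 
b_l=-\sum_{i\in e(l)}\frac{l}{\Gamma_i(l)}\big(g_i(\chi_i(l))+\epsilon_i(l)\big).$$

Given $F_{l-1}$, the vector $\xi_l$ has mean zero and covariance $2T_lh_lI$. Let $\hat y(l)=y(l-1)+\xi_l$ be the average before the gradient steps.

Set $k_j=j^{100}$ and $Y_j=\hat y(k_j)$. Let $A_j$ be the event that, at $k=k_j$,

$$D(k)\le1,\qquad \max_i|\Gamma_i(k)-\gamma_ik|\le k^{2/3},\qquad |\hat y(k)-y(k)|\le k^{-1/2}.$$

Section 3.1 and Chebyshev's inequality give $\mathbb P(A_j)\to1$.

**Proposition 1** *For large $J$, on $A_J$, the conditional law of $(Y_j)_{j\ge J}$ given $F_{k_J}$ is within $C/J$ in total variation of the law of $(X_{\tau_{k_j}})_{j\ge J}$ under $P_{\tau_{k_J},Y_J}$.*

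For the proof, fix a large $j$. Write $k=k_j$ and $k'=k_{j+1}$, so that $k'-k\asymp k^{0.99}$, and condition on a history in $A_j$. The symbol $\lesssim$ hides a deterministic factor $k^{o(1)}$. Put

$$N=\lceil k^{0.45}\rceil,\qquad \eta=k^{-0.3}.$$

A bar denotes convolution with a standard smooth mollifier of radius $\eta$. For $k<l\le k'$ we have $\sigma_l=k^{-1/2+o(1)}$ and $\Gamma_i(l)\ge\gamma_ik/2$. Consequently,

$$\|b_l\|_{L^2}\le C,\qquad \|D(l)\|_{L^2}\le\lambda^{l-k}+Ck^{-1/2},\qquad 
\mathbb E\Big|\frac{l}{\Gamma_i(l)}-\frac1{\gamma_i}\Big|\le Ck^{-1/3}. \tag{6}$$

The oracles may be discontinuous everywhere, so consensus alone does not let us compare their values. The first lemma shows that the noise smooths them.

**Lemma 1** *For $k+N\le l\le k'$ and Borel $\psi$ with $|\psi|\le1$,*

$$\big|\mathbb E[1_{\{i\in e(l)\}}(\psi-\bar\psi)(\chi_i(l))\mid F_{l-N}]\big|
+\big|\mathbb E[(\psi-\bar\psi)(\hat y(l))\mid F_{l-N}]\big|\lesssim k^{-1/40}.$$

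*Proof.* Condition on $F_{l-N}$. Let $z_i(r)$ be the last value $\chi_i$ computed during steps $l-N+1,\dots,r$, or $x_i(l-N)$ if there is none. Then $\delta_i(r)=x_i(r)-z_i(r)$ is the last gradient step of node $i$, or zero. Summing over the possible times of that step gives
$$\mathbb E|\delta_i(r)|\le\sum_{v\ge0}(1-\gamma_i)^v\,C/k\le C/k.$$
By (1), $\mathbf z(r)=\mathbf W(r)\mathbf z(r-1)+\mathbf B(r)\mathbf m'(r)$, where
$$m_i'(r)=m_i(r)+\frac1{2\sigma_r}\sum_{i'\in e(r)}\delta_{i'}(r-1).$$
When $i\in e(l)$, we have $\chi_i(l)=z_i(l)$. If the sum is extended over all nodes at the last step $r=l$, the average of the resulting $\mathbf z(l)$ is $\hat y(l)$.

In either version, the shift is known before $\mathbf m(r)$ is drawn. Assumption 3 and successive maximal couplings let us replace $(e(r),\mathbf m'(r))_r$ by $(e(r),\mathbf m(r))_r$. The cost in total variation is at most $CN/(k\sigma_{k'})\lesssim k^{-1/20}$.

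After this replacement, and given the pairs, the variable of interest $Z$ is a constant plus a weighted sum of independent noise vectors. Each entry of $\mathbf W(l)\cdots\mathbf W(r+1)$ differs from $1/n$ by at most $\lambda^{l-r}$ in $L^2$. Outside an event of probability $C\lambda^N$, all such entries with $l-r\ge N/2$ are at least $1/(2n)$. At least $N/2$ noise vectors then have weight at least $\sigma_{k'}/(2n)$.

Fix $w$ with $|w|\le c\sigma_{k'}$. For small $c$, the density $p$ of each such summand satisfies $\int\min(p(x),p(x+w))\,dx\ge1/2$. Hence $p(x)\ge\frac12p_0(x)+\frac12p_0(x-w)$ for some $p_0\ge0$ of mass $1/2$. With probability $1/2$, the summand therefore contains an independent term equal to $w$ times a fair Bernoulli variable.

A binomial variable with parameters $(M,1/2)$ is within $C(M+1)^{-1/2}$ in total variation of its unit translate. Averaging over the number $M$ of extracted terms shows that $Z$ and $Z+w$ are within $CN^{-1/2}$. By the triangle inequality, any shift of length at most $\eta$ costs at most $C\eta/(\sigma_{k'}\sqrt N)\lesssim k^{-1/40}$. Integrating against the mollifier proves the lemma. ∎

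Fix $\varphi\in C_c^\infty$ with $|\varphi|\le1$. For $\tau_k\le t<\tau_{k'}$, put
$$u(t,x)=E_{t,x}\varphi(X_{\tau_{k'}}),\qquad \Lambda(t)=(\tau_{k'}-t)^{-3/4}.$$
Write $[\cdot]_{1/2}$ for the spatial Hölder seminorm of order $1/2$.

**Lemma 2** *We have $\|\nabla u(t)\|_\infty+[\nabla u(t)]_{1/2}\lesssim\Lambda(t)$, and $\partial_tu+T\Delta u+b\cdot\nabla u=0$ in distributions.*

*Proof.* First replace $b$ by a mollification. Let $G_{t,r}$ be Gaussian convolution with covariance $2(\int_t^rT)I$. Duhamel's formula is
$$u(t)=G_{t,s}u(s)+\int_t^sG_{t,r}(b\cdot\nabla u(r))\,dr.$$
For $|\psi|\le1$, the Gaussian kernel satisfies
$$\|\nabla G_{t,r}\psi\|_\infty\le C(T_k(r-t))^{-1/2},\qquad 
[\nabla G_{t,r}\psi]_{1/2}\le C(T_k(r-t))^{-3/4}.$$
Let $M$ be the supremum of $(T_k(s-t))^{1/2}\|\nabla u(t)\|_\infty$ over $0<s-t\le c_0T_k$. The first bound gives $M\le C+C\sqrt{c_0}\,M$, so $M\le C$ for small $c_0$. The second then gives $[\nabla u(t)]_{1/2}\le C(T_k(s-t))^{-3/4}$.

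Choose $s=\min(\tau_{k'},t+c_0T_k)$. Both norms are then at most $CT_k^{-3/2}\Lambda(t)$, uniformly in the mollification. The mollified drifts converge boundedly almost everywhere, so the corresponding laws converge in total variation by Girsanov's theorem. The gradients converge locally uniformly by the Arzelà–Ascoli theorem. The bounds and the equation pass to the limit. ∎

*Proof of Proposition 1.* Let $v=\bar u$. Lemma 2 gives $\|\nabla v\|_\infty+[\nabla v]_{1/2}\lesssim\Lambda$. Mollifying the equation also gives

$$\|\nabla^rv\|_\infty\lesssim\Lambda\eta^{3/2-r}\quad(r=2,3,4),\qquad 
\|\partial_t\nabla^rv\|_\infty\lesssim\Lambda\eta^{-1/2-r}\quad(r=1,2),$$

$$|\partial_tv+T\Delta v+\bar b\cdot\nabla v|\lesssim\Lambda\eta^{1/2}. \tag{7}$$

Expand $v(\tau_{l-1},\cdot)$ around $y(l-1)$, to second order in $\xi_l$ and then to first order in $h_lb_l$. The expected spatial increment is
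$$h_l\,\mathbb E\big[(T_l\Delta v+b_l\cdot\nabla v)(\tau_{l-1},y(l-1))\big],$$
with an error $\lesssim h_l\Lambda(\tau_{l-1})k^{-1/2}\eta^{-3/2}$.

For the time increment, integrate (7) at $y(l)$. In $T_l\Delta v+\bar b\cdot\nabla v$, replace $(t,y(l))$ by $(\tau_{l-1},y(l-1))$. The expected error in the integrand is $\lesssim\Lambda(t)(k^{-1}\eta^{-5/2}+k^{-1/2}\eta^{-3/2})$. Adding the two increments yields

$$\mathbb E\big[v(\tau_l,y(l))-v(\tau_{l-1},y(l-1))\big]
=h_l\,\mathbb E\big[(b_l-\bar b(y(l-1)))\cdot\nabla v(\tau_{l-1},y(l-1))\big]+R_l, \tag{8}$$

where $|R_l|\lesssim k^{-1/20}\int_{\tau_{l-1}}^{\tau_l}\Lambda$.

For $l>k+N$, we claim that

$$\mathbb E\,\big|\mathbb E[b_l-\bar b(y(l-1))\mid F_{l-N}]\big|\lesssim k^{-1/40}. \tag{9}$$

The oracle errors have conditional mean zero. In the rest of $b_l$, make three replacements:

1. Replace $l/\Gamma_i(l)$ by $1/\gamma_i$, at cost $Ck^{-1/3}$ by (6).
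2. Replace $g_i$ by $\bar g_i$, at cost $\lesssim k^{-1/40}$ by Lemma 1.
3. Replace $\chi_i(l)$ by $y(l-1)$, at cost $\lesssim k^{-1/2}/\eta$ by (6).

The resulting expression has conditional mean $-\sum_i\bar g_i(y(l-1))=\bar b(y(l-1))$ given $F_{l-1}$. This proves (9).

In (8), replace the spatial argument of $\nabla v$ by $y(l-N)$. By Cauchy–Schwarz and the Hölder bound, the cost is $\lesssim h_l\Lambda(\tau_{l-1})(N/k)^{1/4}$. We can then condition on $F_{l-N}$ and apply (9). The main terms of the first $N$ steps contribute $\lesssim(N/k)k^{0.0075}$. Since $\int\Lambda\le C$, summation gives
$$|\mathbb E\bar\varphi(y(k'))-v(\tau_k,y(k))|\lesssim k^{-1/40}.$$

Replacing $y(k')$ by $\hat y(k')$ costs $C/(k\eta)$, and Lemma 1 then removes the bar. Also, $|v(\tau_k,y(k))-u(\tau_k,Y_j)|\lesssim\Lambda(\tau_k)\eta$. Hence, for large $j$,
$$|\mathbb E\varphi(Y_{j+1})-u(\tau_k,Y_j)|\le k^{-1/50}=j^{-2}.$$
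This bound is uniform in $\varphi$, so it controls one transition in total variation.

Finally, $k'^{2/3}-k^{2/3}\ge k^{0.65}$ for large $k$. Together with (6), Chebyshev's inequality gives $\mathbb P(A_{j+1}^c\mid F_k)\le j^{-2}$ on $A_j$. Couple the transitions successively, stopping at the first mismatch or the first failure of an event $A_j$. The probability of stopping is at most $2\sum_{j\ge J}j^{-2}$. ∎

**Lemma 3** *(a) Suppose that a measurable property of the set of limit points in $\mathbb R^d\cup\{\infty\}$ holds almost surely for $X$ under every $P_{s,x}$. Then it holds almost surely for the nodes, whose limit sets coincide.*

*(b) Let $\pi>0$. Suppose that, for every large $s$, $P_{s,x}(\operatorname{dist}(X_t,X^*)\to0)\le1/2$ on a set of points $x$ of positive Lebesgue measure. Then $\mathbb P(\mathcal S)<1$.*

*Proof.* Between $k_j$ and $k_{j+1}$, the total length of the gradient steps is $O(j^{-1})$ in $L^2$. The largest partial sum of the $\xi_l$ is $O(j^{-1/2})$ in $L^3$, by Burkholder's inequality. Thus $\max_{k_j\le l\le k_{j+1}}|y(l)-Y_j|\to0$ almost surely. The same estimates apply to $X$. Sampling therefore preserves the limit sets, and (a) follows from Theorem 1 and Proposition 1 as $J\to\infty$.

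For (b), fix a large $J$ and put $k=k_J$. Let $E$ be the given set for $s=\tau_k$. By Proposition 1, it suffices to show that $\mathbb P(A_J,\ Y_J\in E)>0$.

Choose a small $r$ depending only on $n$, and a ball $B(x_0,r)$ meeting $E$ in positive measure. Prescribe a possible sequence of $k$ pairs that satisfies the counter bounds in $A_J$. With positive probability, these pairs occur, all $\chi_i(l)$ with $l<k$ lie in the ball, and all the corresponding oracle errors have norm at most $2\nu$. This follows step by step from $\pi>0$ and Chebyshev's inequality. Every $x_i(k-1)$ is then within $2r$ of $x_0$.

At step $k$, a set of noise values of positive measure satisfies $|\sigma_km_i(k)|\le3nr$ and $Y_J\in E$. If the last two oracle errors also have norm at most $2\nu$, then $A_J$ holds. ∎

### 3.3. Proof of Theorem 2

By Lemma 3(a), it suffices to study $X$. Condition (3) becomes $T(t)\log t\to0$, and (4) becomes $\limsup_t tT(t)^{2d-1}>0$. Moreover, $\sum_k\sigma_k^2=n^2\int_0^\infty T$.

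We first show that the objective value settles.

**Lemma 4** *Assume (3) and fix $\delta>0$. For large $s$, all $x$, and all $\ell\ge f(x)$,*

$$P_{s,x}\Big(\sup_{t\ge s}f(X_t)>\ell+2\delta\Big)\le o(1)+C\beta(s)^{2d}e^{a\ell-\beta(s)(\ell-f(x))}, \tag{10}$$

*where $o(1)\to0$ as $s\to\infty$, uniformly in $x$ and $\ell$. Consequently, from every starting point, $X$ is bounded and $f(X_t)$ converges almost surely.*

*Proof.* Let $s'=s+T(s)^2$. Assumption 4 gives $T(s')/T(s)\to1$. By (G), the path on $[s,s']$ is within $o(1)$ in total variation of the driftless path. After discarding mass $o(1)$, it stays in $B(x,T(s))$ and has density at most $C\beta(s)^{2d}$ at time $s'$. This density is at most $\tilde q_{s'}$, where
$$\tilde q_t=\kappa e^{-\beta(t)(f-\ell)},\qquad \kappa=C\beta(s)^{2d}e^{-\beta(s)(\ell-f(x))}.$$

At each later jump of $\beta$, kill the process with probability $(1-\tilde q_{\rm new}/\tilde q_{\rm old})_+$, evaluated at its position. By invariance, the surviving density stays below $\tilde q_t$. The function $\tilde q_t$ decreases only on $\{f>\ell\}$, so the killed masses telescope to at most
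$$\int_{f>\ell}\tilde q_{s'}\le C\kappa e^{a\ell}.$$
At time $t$, the surviving mass in $\{f>\ell+\delta\}$ is at most $C\kappa e^{a\ell}e^{-(\beta(t)-a)\delta}$.

Take a time grid starting at $s'$ with spacing $\delta/(2L^2)$. On the grid interval starting at $t$, the Gaussian maximal inequality shows that $f(X)$ moves by more than $\delta$ with probability at most $Ce^{-c\beta(t)}$. By (3), $e^{-c\beta(t)}$ is summable over the grid for every $c>0$, and the sum tends to zero as $s\to\infty$. A union bound proves (10).

Letting $\ell\to\infty$ and then $s\to\infty$ proves boundedness. Next, apply (10) at the first time after $s$ when $f(X)\le r$, taking $\ell=r+\delta$. As $s\to\infty$, this shows that the event
$$\liminf_t f(X_t)<r,\qquad \limsup_t f(X_t)>r+3\delta$$
has probability zero. Rational $r$ and $\delta$ give convergence. ∎

*Proof of Theorem 2(a).* For $z\in X^*$, convexity shows that the generator of (5) applied to $|x-z|^2$ is at most $2dT-2(f(x)-f^*)$ almost everywhere. For large $t$, this is at most $-\delta$ on $\{f\ge f^*+\delta\}$. Optional stopping shows that $X$ visits $\{f\le f^*+\delta\}$ at arbitrarily late times. Lemma 4 then gives $f(X_t)\to f^*$.

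If $\int T<\infty$, then $|X_t-z|^2+2d\int_t^\infty T$ is a nonnegative supermartingale. It converges simultaneously for a countable dense set of $z\in X^*$. All limit points lie in $X^*$, so there is only one. ∎

*Proof of Theorem 2(b).* Let $f$ be quasiconvex and $z\in X^*$. Then $(x-z)\cdot\nabla f(x)\ge0$ almost everywhere. The generator applied to $|x-z|^{-d}$ is therefore at least $2dT|x-z|^{-d-2}$.

For the exit time $\zeta$ from an annulus centered at $z$, Itô's formula gives $E_{s,x}\int_s^\zeta T<\infty$. Since $\int T=\infty$, the exit time is finite. As $X$ is bounded, it enters every ball around $z$ at arbitrarily late times. Apply this to a countable dense subset of $X^*$ and use Lemma 4.

Now let $d=1$, with no spurious valley. On an unbounded component of $\mathbb R\setminus X^*$, the function is nondecreasing away from the endpoint, and the same argument applies.

On a bounded component $(z_1,z_2)$, let $w$ maximize $f$. For each $x$ in this interval, $f\le f(x)$ on $[z_1,x]$ or on $[x,z_2]$. It follows that $f$ is nondecreasing on $[z_1,w]$ and nonincreasing on $[w,z_2]$. The generator applied to $(x-w)^2$ is thus at least $2T$, so $X$ exits the interval. Hence $\liminf_t f(X_t)=f^*$, and Lemma 4 completes the proof. ∎

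Part (c) needs two further estimates. The first bounds the total dissipation at each level, however the temperature decreases.

**Lemma 5** *Fix an initial condition, and let $p_t$ be the density of $X_t$. Fix a later time $s$ with $\beta(s)\ge a$, and a number $R$. For $\ell\le R$, put $q_t=e^{-\beta(t)(f-\ell)}$ and $u_t=\min(p_t/q_t,1)$. Then*

$$\int_s^\infty T(t)\int|\nabla u_t|^2q_t\,dx\,dt\le C, \tag{11}$$

*with $C$ independent of $\ell$.*

*Proof.* Let $H(r)=\int_0^r\min(v,1)\,dv$ and $\Phi(t)=\int q_tH(p_t/q_t)$. Since $0\le H(r)\le r$, we have $0\le\Phi\le1$. Between jumps of $T$, facts (G) and (S) give
$$\Phi'=-\mathcal E(p_t/q_t,u_t)=-\mathcal E(u_t,u_t).$$
The derivative of $qH(p/q)$ with respect to $q$ lies in $[-1/2,0]$. A jump therefore increases $\Phi$ by at most $\frac12\int(q_{\rm old}-q_{\rm new})_+$. These increases sum to at most $\frac12\int_{f>\ell}q_s\le Ce^{aR}$. ∎

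The second estimate is geometric. Tile $\mathbb R^d$ by closed cubes of side $\rho$, and let $3Q$ denote the concentric triple of $Q$. A *chain* is a sequence of cubes in which consecutive cubes touch. Its *resistance at level $\ell$* is the sum of the weights
$$w_\ell(Q)=\sup\{e^{\beta(f(x)-\ell)}:\ x\in3Q,\ 1\le\beta\rho\le2\}.$$
By the Lipschitz property,

$$w_\ell(Q)\le Ce^{(f(x)-\ell)/\rho}\qquad\text{if }x\in Q\text{ and }f(x)\le\ell+2\rho. \tag{12}$$

Let $r_\rho(\ell)$ be the least number such that every cube meeting $\{f\le\ell\}$ is joined to a cube meeting $X^*$ by a chain of at most that resistance.

**Lemma 6** *If $d\ge2$ and $f$ has no spurious valley, then for every $R$,*
$$\sum_{\ell\in\rho\mathbb Z\cap[f^*,R]}r_\rho(\ell)=o(\rho^{-d})\qquad(\rho\to0).$$

*Proof.* Fix an integer $K\ge2$ and group the cubes into blocks of side $K\rho$. Only $O((K\rho)^{-d})$ blocks meet $\{f\le R\}$, and we consider only these. Call a block *good* if $|f-P|\le\rho$ on it for some affine function $P$. Any block containing a given point of differentiability is good once $\rho$ is small. By Rademacher's theorem and dominated convergence, the bad blocks contain $o(\rho^{-d})$ cubes.

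A cube meeting $\{f\le\ell\}$ meets a component of that set, and this component contains a minimizer. Hence a chain of distinct cubes, all meeting $\{f\le\ell\}$, leads from it to $X^*$.

Follow this chain. On entering a good block, replace the part up to the chain's last cube in that block by a detour through a vertex $v$ that minimizes $P$ on the block. Each half of the detour joins $v$ to a point $z$ of the entry or exit cube with $f(z)\le\ell$. It uses cubes of the block containing the points
$$z_r=z+\frac{r}{2K}(v-z),\qquad 0\le r\le2K.$$
Each good block is used at most once.

Put $\omega=(\ell+\rho-P(v))/\rho\ge0$. The affine approximation and the Lipschitz property give, respectively,
$$\frac{f(z_r)-\ell}{\rho}\le2-\frac{r\omega}{2K},\qquad \frac{f(z_r)-\ell}{\rho}\le C_1K-\omega.$$
By (12), the resistance of the detour is at most
$$C\min\Big\{1+\frac K{1+\omega},\ Ke^{C_1K-\omega}\Big\}.$$
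This bound depends only on the block and on $\ell$. Successive levels increase $\omega$ by one, so its sum over all levels is at most $CK\log K$.

For a cube in a bad block, (12) shows that the sum of $w_\ell(Q)$ over the levels at which it meets $\{f\le\ell\}$ is at most $C$. Therefore
$$\rho^d\sum_\ell r_\rho(\ell)\le o(1)+CK^{1-d}\log K,$$
with $C$ independent of $K$. Let $\rho\to0$ and then $K\to\infty$. ∎

*Proof of Theorem 2(c).* Suppose that $\lim_t f(X_t)>f^*$ with positive probability. By Lemma 4, there are $\delta,c>0$ and $R$ such that

$$P(f^*+\delta\le f(X_t)\le R-1)\ge c\qquad\text{for all large }t. \tag{13}$$

For a small dyadic $\rho$, consider the interval $I_\rho=\{t:\rho/2<T(t)\le\rho\}$. Let $[t-\rho,t]\subset I_\rho$, with $t$ not a jump time. By (13), some cube $Q_0$ meeting $\{f^*+\delta\le f\le R-1\}$ has mass at least $c\rho^d$ at time $t-\rho$.

Over this time interval, the driftless increment is Gaussian with variance between $\rho^2$ and $2\rho^2$ per coordinate. From any point of $Q_0$, it lands in any given subset of at least half the volume of $Q_0$ with probability at least $c$. By (G), the same holds for $X$, with a smaller constant. Every such subset thus has mass at least $c\rho^d$ at time $t$. It follows that $p_t\ge c$ on at least half of $Q_0$.

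Choose $x\in Q_0$ with $f^*+\delta\le f(x)\le R-1$, and round $f(x)$ up to a level $\ell\in\rho\mathbb Z$. Define $q_t,u_t$ as in Lemma 5. Since $q_t\le C$ on $Q_0$, the mean of $u_t$ there is at least $c$. On a cube meeting $X^*$ we have $q_t\ge ce^{\delta/\rho}$, so the mean of $u_t$ there is at most $C\rho^{-d}e^{-\delta/\rho}=o(1)$.

Take a chain of distinct cubes $Q_i$ from $Q_0$ to $X^*$ with resistance at most $r_\rho(\ell)$. Poincaré's inequality on $3Q_i$ bounds the difference between consecutive means. Cauchy–Schwarz and bounded overlap then give
$$c\le C\rho^{1-d/2}\sum_i\|\nabla u_t\|_{L^2(3Q_i)}
\le C\rho^{1-d/2}\,r_\rho(\ell)^{1/2}\Big(\int|\nabla u_t|^2q_t\Big)^{1/2}.$$

Thus, at every such $t$, some level $\ell$ satisfies
$$T(t)\int|\nabla u_t|^2q_t\ge c\rho^{d-1}/r_\rho(\ell).$$
By (11), a given level can do so for a total time of at most $C\rho^{1-d}r_\rho(\ell)$. Lemma 6 now yields
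$$|I_\rho|\le\rho+C\rho^{1-d}\sum_\ell r_\rho(\ell)=o(\rho^{1-2d}).$$
Summing over the dyadic intervals up to the one containing $t$ gives $t=o(T(t)^{1-2d})$. This contradicts (4). ∎

### 3.4. Proof of Theorem 3(a) and (b)

If (3) fails, there is $\delta>0$ such that $2\delta\beta(t)\le\log t$ along a sequence tending to infinity. Start $X$ at any time $s$ in the bounded open set $U=\{f<f^*+\delta\}$, and kill it on exit. Let $p_t$ be the surviving density, and put
$$V(t)=\int_Up_t^2e^{\beta(t)(f-f^*)}.$$
This is finite for $t>s$ by (G).

The Gibbs weight varies on $U$ by a factor of at most $e^{\delta\beta}$. Fact (S) and the ordinary Poincaré inequality give $V'\le-cTe^{-\delta\beta}V$ between jumps. A jump multiplies $V$ by at most $e^{\delta(\beta_{\rm new}-\beta_{\rm old})}$. Hence
$$V(t)\le V(s+1)\exp\big(\delta\beta(t)-c(t-s-1)T(t)e^{-\delta\beta(t)}\big).$$
The right side tends to zero along the chosen sequence. The survival probability is at most $(|U|V(t))^{1/2}$, so $X$ leaves $U$ almost surely. By the Markov property, it lies outside $U$ at arbitrarily late times. Lemma 3(a) proves (a).

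For (b), we may now assume (3). Let $x_0$ lie in a component of $\{f\le\ell_0\}$ that misses $X^*$. For some $\delta>0$, the component of $\{f\le\ell_0+4\delta\}$ containing $x_0$ also misses $X^*$. Otherwise, the decreasing intersection of these compact connected sets would join $x_0$ to $X^*$ within $\{f\le\ell_0\}$.

Take a ball around $x_0$ on which $f\le\ell_0+\delta$, and apply (10) with $\ell=\ell_0+2\delta$. Started in this ball at a large time, $X$ stays in the larger component forever with probability at least $1/2$. Lemma 3(b) applies. ∎

## 4. EXAMPLES

The following examples prove Theorem 3(c) and (d). In each, one may take $f_i=f/n$.

### 4.1. A quasiconvex plateau

Let $f(x)=\min(|x|,1)+(|x|-3)_+$. This function is quasiconvex, satisfies Assumption 1, and has the unique minimizer $0$. The drift vanishes on $1<|x|<3$.

If $\sum_k\sigma_k^2<\infty$, the total noise variance after time $s$ tends to zero. By Doob's inequality, a process started in $3/2<|x|<5/2$ at time $s$ stays on the plateau forever with probability tending to one. Lemma 3(b) proves Theorem 3(c). ∎

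### 4.2. A plateau with a thin exit

We connect a plateau to the optimal region through a set of the type constructed by Whitney [17]. Let $d\ge2$, and choose $\alpha\in(1,d)$ with $\alpha+d-1\ge\theta$. Put $M=2^d$ and $\mu=M^{-1/\alpha}<1/2$. Let $I=[-1,1]^d$, and let $\mathbf e$ be the first coordinate vector.

*The objective.* Let $S_1,\dots,S_M$ be the maps $x\mapsto\mu x+(\pm\frac12,\dots,\pm\frac12)$. The cubes $I_i=S_iI$ are disjoint and lie in the interior of $I$. Choose disjoint polygonal arcs $J_0,\dots,J_M$ such that:

- $J_0$ joins $-\mathbf e$ to $S_1(-\mathbf e)$;
- $J_i$ joins $S_i(\mathbf e)$ to $S_{i+1}(-\mathbf e)$ for $1\le i<M$;
- $J_M$ joins $S_M(\mathbf e)$ to $\mathbf e$.

Apart from their endpoints, the arcs lie in $\operatorname{int}I\setminus\bigcup_iI_i$. They can be chosen successively. In the plane, each arc before the last joins different boundary components and leaves the region connected. In higher dimensions, polygonal arcs do not disconnect the region.

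Let $Z_0=I$ and $Z_{j+1}=\bigcup_iJ_i\cup\bigcup_iS_iZ_j$. These compact connected sets decrease to a compact connected set $Z$. It has measure zero because $M\mu^d<1$. Also, $Z\cap\partial I=\{\pm\mathbf e\}$ and $Z\cap I_i=S_iZ$.

Let $B_\pm$ be the closed unit balls centered at $\pm2\mathbf e$, and define
$$f(x)=\operatorname{dist}(x,B_-\cup Z\cup B_+)-(1-|x-2\mathbf e|)_+.$$
This function satisfies Assumption 1 and has the unique minimizer $2\mathbf e$. Its nonempty sublevel sets are balls or closed neighborhoods of the connected set $B_-\cup Z\cup B_+$, so they are all connected.

*A test function of small energy.* Let $\psi:\mathbb R^d\to[0,1]$ be a smooth function of $x_1$, equal to 0 for $x_1\le-1/2$ and to 1 for $x_1\ge1/2$. Choose a smooth $\psi_1:\mathbb R^d\to[0,1]$ that equals $\psi$ outside $\operatorname{int}I$, equals $(i-1+\psi\circ S_i^{-1})/M$ on $I_i$, and equals $i/M$ near $J_i$. These prescriptions agree near their common points, so a partition of unity provides such a function.

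Define $\psi_{j+1}$ to be $\psi_1$ outside $\bigcup_iI_i$ and $(i-1+\psi_j\circ S_i^{-1})/M$ on $I_i$. These functions are continuous. They have a common Lipschitz constant because $M\mu\ge1$, and they converge uniformly to a function $\psi_\infty$.

The compact set $E=\operatorname{supp}\nabla\psi_1\cap(I\setminus\bigcup_i\operatorname{int}I_i)$ is disjoint from $Z$. Each $S_iE$ therefore has positive distance from $Z\cup\partial I$. By self-similarity, if $S$ is a composition of $j\ge0$ of the maps, then almost everywhere on $SE$,
$$f\ge c\mu^j,\qquad |\nabla\psi_\infty|\le C(M\mu)^{-j}.$$
The gradient vanishes almost everywhere else in $I$. Outside $I$, it is supported where $f\ge c$.

Let $\varphi$ be $1-\psi_\infty$ multiplied by a smooth compactly supported cutoff, with values in $[0,1]$ and equal to one near $I\cup B_-\cup B_+$. Then $\varphi=1$ on $B_-$ and $\varphi=0$ outside $U=\{x_1<1\}$. With $q=e^{-f/T}$ and small $T$,

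$$\mathcal E(\varphi,\varphi)\le CT\sum_{j\ge0}(M\mu^d)^j(M\mu)^{-2j}e^{-c\mu^j/T}
=CT\sum_{j\ge0}\mu^{j(\alpha+d-2)}e^{-c\mu^j/T}\le CT^{\alpha+d-1}. \tag{14}$$

*Trapping.* Suppose that $\sum_kT_k^\theta/k<\infty$, so that $\int T^{\alpha+d-1}<\infty$. Put $q_t=e^{-\beta(t)f}$. Start the diffusion at time $s$ with the finite measure $\varphi q_s\,dx$, and kill it on leaving $U$. Let $p_t$ be the surviving density, and set
$$w_t=(\varphi-p_t/q_t)_+,\qquad \Psi(t)=\int_Uw_t^2q_t.$$
Then $\Psi(s)=0$. Between jumps of $T$, facts (G) and (S) give
$$\Psi'=2\mathcal E(p_t/q_t,w_t)=2\mathcal E(\varphi,w_t)-2\mathcal E(w_t,w_t)\le\tfrac12\mathcal E(\varphi,\varphi).$$

Since $f\ge0$ on $U$, the weight $q_t$ cannot increase there. The expression $q(\varphi-p/q)_+^2$ is nondecreasing in $q$, so jumps cannot increase $\Psi$. By (14), $\sup_{t\ge s}\Psi(t)\to0$ as $s\to\infty$.

On $B_-$ we have $\varphi=q_t=1$. At every time, the surviving mass is therefore at least
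$$|B_-|-(|B_-|\Psi(t))^{1/2}=|B_-|-o(1).$$
The initial mass is $|B_-|+o(1)$ by dominated convergence, since $|Z|=0$. The mass that is ever killed is thus $o(1)$. In particular,
$$\int_{B_-}P_{s,x}(X\text{ ever leaves }U)\,dx\to0.$$
The minimizer lies at distance one from $U$. Lemma 3(b) proves Theorem 3(d). ∎

## 5. CONCLUSION

Under Assumptions 1–4 with a positive noise density, some noise level makes the gossip subgradient algorithm converge almost surely to the solution set exactly when the objective has no spurious valley. For variances proportional to $1/(k\log^pk)$, every $p>0$ works for convex sums. The exact range is $0<p\le1$ for the class of quasiconvex sums, and $0<p\le1/(2d-1)$ for the class without spurious valleys. For general noise levels and $d\ge2$, a gap remains between (4) and the necessary condition in Theorem 3(d), although their exponents match. Anisotropic and degenerate noise are not covered by our proofs.
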